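\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\defstyle[1]{{\slshape #1}}
\newcommand\ens[1]{\mathcal{#1}}
\newcommand\combines{\vartriangleright}
\newcommand\ceil[1]{\lceil #1\rceil}
\newcommand\floor[1]{\lfloor #1\rfloor}

\title{A two-step ensemble computation of the Hough transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Khanipov's theorem that the classical Hough transform
of an $n\times n$ image can be computed with $O(n^3/\log n)$ additions. His
explicit inequality for cyclic lines is obtained, with the same constants, for
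every width $w\geqslant2$, every height and every number of elevations. The
circuit consists of two rounds of direct summation and is justified by a single
identity. Its depth is below $2\log_2w$ regardless of the number of elevations.
\end{abstract}

\section{Introduction}

The classical Hough transform takes an $n\times n$ image to the sums of its
pixel values along the digital straight lines
\[
  y=\left[\frac{e}{n-1}x\right]+s,\qquad e=0,1,\dots,n-1,
\]
where brackets denote rounding, $e$ is the \defstyle{elevation} and the integer
$s$ is the \defstyle{shift}. As in~\cite{khanipov}, lines are cyclic: $y$ is
taken modulo the image height. Summing every line separately costs $n^2(n-1)$
additions, and the question is how many can be saved by sharing partial sums.
Subtraction is not allowed.

The fast Hough transform~\cite{brady} uses $\Theta(n^2\log n)$ additions, but
sums over patterns which only approximate these lines. For the lines themselves
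Khanipov proved the lower bound $\Omega(n^2\log n)$~\cite{lower} and the upper
bound $O(n^3/\log n)$~\cite{khanipov}, the latter as an explicit inequality for
images of arbitrary shape. His proof builds a tree of common refinements of
image partitions, derives a formula for its weight, bounds the node sizes by a
doubly exponential recurrence and sums over the levels. Later Nikolaev et
al.~\cite{asd} analyzed a different recursive scheme by the Four Russians
method and obtained $O(n^{8/3})$ for $n=8^q$. Both algorithms are compared
in~\cite{superpixel}.

In this paper Khanipov's inequality is proved without the partition tree and
without recursion. Take a block of $k$ consecutive elevations. In any given
column, passing to the next elevation either leaves the line in place or raises
it by one pixel, so the columns fall into at most $2^{k-1}$ classes. On the
columns of one class all lines of the block are shifts of each other. Hence we
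sum over each class for just {\slshape one} elevation of the block, and assemble
every line from at most $2^{k-1}$ such sums. The choice
$k=\ceil{(\log_2w+1)/4}$, where $w\geqslant2$ is the width, reproduces the
inequality term by term. The depth bound of~\cite{khanipov} follows as well,
apart from one degenerate case in which it is false as printed and has to be
rounded up (remark~\ref{one_remark}).

The observation that consecutive elevations differ by zero or one is
Khanipov's, and for $k$ a power of two our intermediate patterns are those of
one level of his tree. Cutting a matrix into narrow bands and grouping the equal
columns of a band is, up to transposition, Lupanov's device~\cite{lupanov}. It
is also the idea of the mailman algorithm~\cite{mailman} and is closely related
to the Four Russians method~\cite{four}. Here it is applied to the table of
differences between lines. No result of these papers is used in the proofs.

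Section~\ref{model_section} recalls the computational model and
section~\ref{hough_section} contains the whole proof.
Section~\ref{discussion_section}, which the proof does not need, compares the two
constructions and shows that iterating the same identity gives $O(n^{8/3})$
additions for all $n\geqslant2$.

\section{Notations and ensemble computation}\label{model_section}

We write $[t]=\floor{t+\frac12}$ and denote by $\mathbb Z_h$ the integers
modulo $h$. Fix integers $w\geqslant2$, $h\geqslant1$, $E\geqslant1$. The
\defstyle{image} is the set of pixels $X\times\mathbb Z_h$, where
$X=\{0,1,\dots,w-1\}$ is the set of \defstyle{columns}.

The model is that of~\cite{khanipov}. A \defstyle{pattern} is a non-empty set
of pixels and an \defstyle{ensemble} is a set of patterns. The ensemble of all
one-pixel patterns is $\ens I$. We write $\ens A\combines\ens B$ if every
$B\in\ens B$ is a disjoint union of patterns from $\ens A$. If $r_B$ is the least
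number of patterns in such a union, this step has
\[
  \text{\defstyle{weight}}\quad\sum_{B\in\ens B}(r_B-1)
  \qquad\text{and \defstyle{depth}}\quad\max_{B\in\ens B}\ceil{\log_2r_B}.
\]
The weight and depth of a \defstyle{computation chain}
$\ens I\combines\dots\combines\ens L$ are the sums of those of its steps, and
the \defstyle{complexity} $\mu(\ens L)$ is the least weight of such a chain.
Replacing each union by a balanced tree of binary additions gives a circuit for
the sums over all patterns of $\ens L$. Its size is the weight of the chain, and
its depth is at most the depth of the chain.

\section{The Hough ensemble}\label{hough_section}

\subsection{Definition and basic property}

Given \defstyle{base functions} $f_0,\dots,f_{E-1}\colon X\to\mathbb Z_h$, put
\[
  L^e_s(A)=\{(x,\,f_e(x)+s)\mid x\in A\}\quad\text{for }A\subseteq X,
  \qquad
  \ens L=\{L^e_s(X)\mid 0\leqslant e<E,\ s\in\mathbb Z_h\}.
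\]
We call $\ens L$ the \defstyle{Hough ensemble} when
$f_e(x)=\bigl[\frac{ex}{w-1}\bigr]\bmod h$. Increasing $e$ by one adds
$\frac{x}{w-1}\in[0,1]$ to the number being rounded, and thus adds $0$ or $1$ to
the result. Therefore
\begin{equation}\label{two_eq}
  \text{each function }f_{e+1}-f_e\text{ takes at most two values.}
\end{equation}

\subsection{Building the chain}

\begin{lemma}\label{chain_lemma}
If the base functions satisfy~\eqref{two_eq}, then for every integer
$k\geqslant1$ there is a chain $\ens I\combines\ens B_k\combines\ens L$ with
\[
  \text{weight}\leqslant hw\ceil{E/k}+hE(2^{k-1}-1),
  \qquad
  \text{depth}\leqslant\ceil{\log_2w}+k-1.
\]
\end{lemma}

\begin{proof}
Cut the elevations into $\ceil{E/k}$ \defstyle{blocks} of $k$ consecutive
numbers, the last one possibly shorter. Consider a block starting at $a$. The
\defstyle{type} of a column $x$ is the list of the values $f_e(x)-f_a(x)$ for
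$e$ in the block, and the columns of one type form a \defstyle{class}. The list
starts with $0$, and by~\eqref{two_eq} each entry leaves at most two
possibilities for the next. So there are at most $2^{k-1}$ classes. For $e$ in
the block, $f_e-f_a$ is equal to a constant $c_e(A)$ on each class $A$, whence
\begin{equation}\label{main_eq}
  L^e_s(X)=\bigsqcup_{\text{classes }A}L^a_{s+c_e(A)}(A).
\end{equation}
Let $\ens B_k$ consist of the patterns $L^a_s(A)$ for all blocks, all their
classes and all $s\in\mathbb Z_h$.

For a fixed block and shift these patterns have $w$ pixels in total, so the step
$\ens I\combines\ens B_k$ has weight at most $hw\ceil{E/k}$ and depth at most
$\ceil{\log_2w}$. By~\eqref{main_eq} each of the at most $hE$ lines is a
disjoint union of at most $2^{k-1}$ patterns of $\ens B_k$, so the step
$\ens B_k\combines\ens L$ has weight at most $hE(2^{k-1}-1)$ and depth at most
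$k-1$.
\end{proof}

\subsection{Complexity bound}

The main theorem of~\cite[section 5.3]{khanipov} now follows by choosing $k$.

\begin{theorem}\label{main_theorem}
Let $\ens L$ be the Hough ensemble with $E$ elevations on an image of width
$w\geqslant2$ and height $h$. Then $\ens L$ is computed by a chain whose weight
$\omega$ satisfies
\begin{equation}\label{main_ineq}
  \mu(\ens L)\leqslant\omega<
  \frac{4whE}{\log_2w+1}\left(1+\sqrt{\frac2w}\right)+h(w-E).
\end{equation}
The depth of this chain is less than $2\log_2w$. In particular, it is at most
$\log_2w\cdot(\ceil{\log_2E}+1)$ for $E\geqslant2$. For $E=1$ it equals
$\ceil{\log_2w}$.
\end{theorem}

\begin{proof}
Put $t=(\log_2w+1)/4$, so that $4^t=\sqrt{2w}$, and apply
lemma~\ref{chain_lemma} with $k=\ceil t$. Since $t<2^t$, we have
$2^{k-1}<2^t<4^t/t$. Thus
\[
  \omega<hw\left(\frac Et+1\right)+hE\left(\frac{\sqrt{2w}}t-1\right)
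  =\frac{whE}{t}\left(1+\sqrt{\frac2w}\right)+h(w-E),
\]
which is~\eqref{main_ineq}. The depth is less than $\log_2w+k$, and
$k\leqslant\max(1,2t)\leqslant\log_2w$. If $E=1$, the only class is $X$, so
$\ens B_k=\ens L$ and the depth is $\ceil{\log_2w}$.
\end{proof}

\begin{corollary}
For $w=h=E=n\geqslant2$ the Hough ensemble is computed in depth less than
$2\log_2n$ with fewer than $\frac{4n^3}{\log_2n+1}\bigl(1+\sqrt{2/n}\bigr)$
additions.
\end{corollary}

\begin{remark}\label{one_remark}
In~\cite{khanipov} the depth bound $\log_2w\cdot(\ceil{\log_2E}+1)$ is stated
without excluding $E=1$. There it fails unless $w$ is a power of two: a step of
depth $d$ multiplies the largest pattern size by at most $2^d$, so every chain
computing a line has depth at least $\ceil{\log_2w}$. The value in
theorem~\ref{main_theorem} is thus the best possible for $E=1$.
\end{remark}

\begin{remark}
The extensions noted in~\cite{khanipov} are covered too. Only~\eqref{two_eq} was
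used, so the theorem holds for all base functions with this property. If the
differences take at most $C$ values, for a fixed $C\geqslant2$, then a block has
at most $C^{k-1}$ classes, and $k=\ceil{\frac12\log_Cw}$ gives weight
$O(whE/\log w+wh)$.
\end{remark}

\section{Discussion}\label{discussion_section}

Pixels $(x,y)$ and $(x',y')$ share a line of elevation $e$ exactly when
$y-f_e(x)=y'-f_e(x')$. This holds for all $e$ in a block exactly when they lie
in the same pattern $L^a_s(A)$ of that block. These patterns therefore form the
coarsest common refinement of the block's partitions of the image into parallel
lines, and $\ens B_1=\ens L,\ \ens B_2,\ \ens B_4,\dots$ are the levels of the
tree in~\cite{khanipov}. The proof above is shorter because one intermediate
ensemble suffices and can be written down directly. This also lowers the depth
bound on square images from order $\log^2n$ to order $\log n$.

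The other levels become useful once the straightness of the lines is taken into
account, because the type of a column is then itself a digital straight
segment. The number of such segments is well known to be cubic in their length
(see~\cite{berstel} for the exact count). We include a proof of the bound we
need. The resulting exponent is the one found in~\cite{asd} for $n=8^q$.

\begin{proposition}
The Hough ensemble satisfies $\mu(\ens L)<14hEw^{2/3}+hw$ for all
$w\geqslant2$ and $h,E\geqslant1$.
\end{proposition}

\begin{proof}
We first show that a block of at most $k$ elevations, starting at $a$, has at
most $k^3$ classes. Write $\{\cdot\}$ for the fractional part. The type of $x$
is determined by the sequence
\[
  y_j=\floor{\alpha j+\beta},\quad 0\leqslant j<k,
  \qquad\text{where }\alpha=\tfrac{x}{w-1}\in[0,1],\quad
  \beta=\{a\alpha+\tfrac12\}.
\]
Put $u_j=\floor{\alpha j}$. Every $u_j$ is non-decreasing in $\alpha$, so the
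sequence $u$ is determined by its sum, which takes at most
$1+k(k-1)/2\leqslant k^2$ values. For $i<j$ we have
$\{\alpha i\}\leqslant\{\alpha j\}$ exactly when $u_j-u_i=u_{j-i}$. Hence $u$
determines the order of the indices by increasing $\{\alpha j\}$, ties being
broken by increasing $j$. Now $y_j-u_j$ is $1$ if
$\{\alpha j\}\geqslant1-\beta$ and is $0$ otherwise. The indices of the first
kind form a final segment of this order, possibly empty, which omits $j=0$. So
each $u$ gives at most $k$ sequences $y$, and the claim follows.

Let $K$ be the least power of two with $K\geqslant E$, and consider
$\ens I\combines\ens B_K\combines\ens B_{K/2}\combines\dots\combines\ens B_1
=\ens L$. The first step has weight at most $hw$. For $k=1,2,4,\dots,K/2$, a
block of $\ens B_k$ starting at $b$ lies in a block of $\ens B_{2k}$ starting at
some $a$. Since $f_e-f_b=(f_e-f_a)-(f_b-f_a)$, every class $A'$ of the smaller
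block is a union of classes $A$ of the larger one, and as in~\eqref{main_eq},
\[
  L^b_s(A')=\bigsqcup_{A\subseteq A'}L^a_{s+c_b(A)}(A).
\]
For fixed $b$ and $s$ these unions have at most $\min(8k^3,w)$ terms in total.
As $k<E$, there are at most $2E/k$ values of $b$. Splitting the sum over powers
of two at $w^{1/3}/2$ into two geometric series, we bound the weight by
\[
  hw+2hE\sum_{k=1,2,4,\dots}\min\left(8k^2,\frac wk\right)
  \leqslant hw+2hE\left(\frac83+4\right)w^{2/3}<hw+14hEw^{2/3}.\qedhere
\]
\end{proof}

The unions counted in this proof are exactly those made along the edges of
Khanipov's tree. His original circuit therefore has size $O(n^{8/3})$ for
$w=h=E=n$, which confirms the suggestion in~\cite{khanipov} that it is smaller
than the bound proved there. A gap to the lower bound $\Omega(n^2\log n)$
remains.

\end{document}
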